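# Critical solutions of optimality systems: when criticality implies stability

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Kurennoy and Solodov showed that a singular solution of a nonlinear equation can survive an open cone of right-hand side perturbations only if it is critical. For general equations the converse is false, even for a solution that is isolated among the critical ones. We ask whether the converse holds for gradient systems, which include the Lagrange systems where criticality originates. Over the complex numbers it does: every isolated critical solution of a holomorphic gradient system survives perturbations in almost all directions, whatever the dimension of the solution set. Over the reals this fails in general, and we prove two positive results for three times continuously differentiable data. First, if the error bound at a critical solution of a gradient system holds with a constant inversely proportional to the distance from that solution, then 2-regularity in a null direction is automatic. Second, at a strict local minimizer with nonunique multipliers, every isolated critical multiplier survives an open cone of canonical perturbations, provided some Fritz John multiplier satisfies the second-order necessary condition. For constraints of corank one this proviso is automatic, and if a noncritical multiplier exists, the multipliers stable in this sense are exactly the critical ones.

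**Keywords** Critical solutions · Critical Lagrange multipliers · Gradient systems · Stability · 2-Regularity · Polar curve

**Mathematics Subject Classification** 90C31 · 49J53 · 65H10 · 32S05

## 1 Introduction

We study a square system of equations and its right-hand side perturbations,

$$\Phi(u)=0, \qquad \Phi(u)=w, \tag{1}$$

where $\Phi$ is a smooth mapping of $\mathbb R^p$, or a holomorphic mapping of $\mathbb C^p=\mathbb R^{2p}$, into itself. Let $S=\Phi^{-1}(0)$. Following [12], a solution $\bar u\in S$ is *noncritical* if $S$ is Clarke-regular at $\bar u$ and its contingent cone $T_S(\bar u)$ equals $\ker\Phi'(\bar u)$. Otherwise it is *critical*. Let $Z$ be the set of critical solutions. By an *isolated critical solution* we mean an isolated point of $Z$, which need not be isolated in $S$.

**Definition 1** A solution $\bar u$ is *widely stable* if there is a nonempty open cone $K$ such that $\operatorname{dist}(\bar u,\Phi^{-1}(w))\to0$ as $w\in K$ tends to $0$.

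Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is nonsingular. Equivalently, $\Pi\Phi''(\bar u)[v]$ maps $\ker\Phi'(\bar u)$ onto $\operatorname{im}\Pi$. Our starting point is [12, Theorem 2, Proposition 1, Theorem 5], in the following form.

**Theorem 1** *Let $\Phi$ be twice continuously differentiable near $\bar u\in S$.*

*(a) The solution $\bar u$ is noncritical if and only if $\operatorname{dist}(u,S)=O(\|\Phi(u)\|)$ as $u\to\bar u$.*

*(b) If $\bar u$ is noncritical, $u^j\to\bar u$, $t_j\to0+$ and $\Phi(u^j)/t_j\to d$, then $d\in\operatorname{im}\Phi'(\bar u)$. In particular, a noncritical solution with singular $\Phi'(\bar u)$ is not widely stable.*

*(c) If $\Phi$ is 2-regular at $\bar u$ in some direction $v\in\ker\Phi'(\bar u)$, then $\bar u$ is widely stable, with $\operatorname{dist}(\bar u,\Phi^{-1}(w))=O(\|w\|^{1/2})$ on the corresponding cone.*

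Thus a singular solution must be critical in order to be widely stable. Criticality alone is not enough.

*Example 1* ([12, Example 8]) Let $\Phi(u)=(u_1,\,u_1u_3,\,u_2u_3)$, over either field. The set $S$ consists of two coordinate axes, and $Z=\{0\}$. If $\Phi(u)=w$, then $w_2=u_3w_1$, which is $o(\|w\|)$ as $u\to0$. Hence $0$ is not widely stable. □

The widely stable critical solutions in Examples 5–7 of [12] have a feature in common. After its components are permuted and rescaled, the mapping is a gradient:

$$\Phi=\nabla F. \tag{2}$$

The Lagrange system of an optimization problem also has this form, with $F$ the Lagrangian. This suggests the question studied here. *For gradient systems, is an isolated critical solution necessarily widely stable?* Some isolation is needed, as $F(u_1,u_2)=u_1^3$ shows.

In Sect. 2 we prove that the answer is yes for holomorphic $F$, with no further assumption (Theorem 2). For real $F$ the answer is no (Example 2). However, we show in Sect. 3 that it becomes yes, and that 2-regularity is automatic, under a weakened error bound which Example 1 also satisfies (Theorem 3). In Sect. 4 we obtain a real converse for isolated critical multipliers at strict local minimizers, under a second-order necessary condition (Theorem 4). It covers cases in which 2-regularity fails in every null direction.

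The stability results for singular solutions in [10,12], and their extensions in [2,5], take some form of 2-regularity as a hypothesis. None of our three theorems does. The sensitivity theory of [1] concerns minimizers and optimal values of problems with degenerate constraints, rather than the survival of a prescribed multiplier.

The work closest to Theorem 2 is in singularity theory. For a fixed generic $d$, the solutions of $\nabla F(u)=td$, $t\ne0$, trace the relative polar curve of $F$. Maxim, Rodriguez and Wang [15, Theorem 1.3] express their limits through nonnegative multiplicities defined by vanishing cycles; see also [16]. In that language, we show that the multiplicity of an isolated critical solution is at least two.

This is classical when $\dim S=0$. When $\dim S=1$, nonemptiness of the polar curve follows from Lê and Massey [13, Theorem 2.3], which rests on the non-splitting theorem of Gabrielov, Lazzeri and Lê. For larger $\dim S$, that result gives nonemptiness of the polar variety of dimension $\dim S$, which does not imply nonemptiness of the polar curve. We have not found the general statement in the literature.

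Throughout, $\langle a,b\rangle=\sum_i a_ib_i$ is bilinear, also in $\mathbb C^p$, and $\|\cdot\|$ is the Euclidean norm. For a real symmetric operator $A$, we write $A\succeq0$ if it is positive semidefinite, and $n_+(A)$ for the number of its positive eigenvalues.

## 2 Holomorphic gradient systems

The first assertion below is a counterpart of Theorem 1(b). At a noncritical solution, only directions normal to $S$ can be attained. At a critical solution where $Z$ is smooth, all directions normal to $Z$ are attained.

**Theorem 2** *Let $F$ be holomorphic near $\bar u\in\mathbb C^p$, and let $\bar u$ be a critical solution for $\Phi=\nabla F$.*

*(a) Suppose that $Z$ is a complex manifold near $\bar u$. If $\langle d,v\rangle=0$ for all $v\in T_Z(\bar u)$, then there exist $u^j\to\bar u$ and $t_j\to0+$ such that $\Phi(u^j)/t_j\to d$.*

*(b) Suppose that $\bar u$ is an isolated critical solution. Then it is widely stable. More precisely, there exist integers $m\ge2$ and $e$ with $1\le e\le m/2$, and a nonzero homogeneous polynomial $g$, with the following property. Whenever $g(\bar d)\neq0$, there is a holomorphic mapping $u(s,d)$, defined near $(0,\bar d)\in\mathbb C\times\mathbb C^p$, such that*

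$$\Phi(u(s,d))=s^md,\qquad u(s,d)=\bar u+s^ea(d)+O(|s|^{e+1}),\qquad a(d)\ne0. \tag{3}$$

*For small $t\neq0$, the $m$ roots of $s^m=t$ give $m$ distinct nonsingular solutions of $\Phi(u)=td$.*

The proof detects criticality through the ratio $F/\|\Phi\|^2$, which has no analogue for general equations. The next lemma is a version of Feehan's theorem [4] that the Łojasiewicz exponent $1/2$ forces the Morse–Bott property.

**Lemma 1** *Let $F$ be holomorphic near $\hat u\in S$, with $F(\hat u)=0$. If $\hat u$ is noncritical, then $|F(u)|=O(\|\Phi(u)\|^2)$ as $u\to\hat u$. If $\hat u$ is critical, then there exist $c>0$ and $u^j\to\hat u$ such that $|F(u^j)|^2\ge c\|\Phi(u^j)\|^3>0$.*

*Proof* A biholomorphic change of variables alters $\|\Phi\|$ by bounded factors and preserves criticality. By the splitting lemma, we may therefore assume that $\hat u=0$ and
$$F(z,\zeta)=z_1^2+\dots+z_r^2+G(\zeta),$$
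where $G$ has no terms of degree less than three. If $G\equiv0$, then $0$ is noncritical and the first estimate holds.

Otherwise, let $G_i$ be the nonzero homogeneous part of $G$ of lowest degree $i\ge3$, and choose $\zeta$ with $G_i(\zeta)\ne0$. By Euler's identity, $\nabla G_i(\zeta)\ne0$. So $(0,\zeta)$ belongs to $\ker\Phi'(0)$ but not to $T_S(0)$, and $0$ is critical. At the points $(0,\tau\zeta)$, the quantities $|F|$ and $\|\Phi\|$ have exact orders $\tau^i$ and $\tau^{i-1}$. It remains to note that $2i\le3(i-1)$. □

We use standard properties of normalization and of finite holomorphic mappings [8]. In particular, a normal complex space is smooth outside an analytic set of codimension at least two, and holomorphic functions extend across such sets. Comparing orders of vanishing along exceptional components is a technique from [14,18]. The conormality argument in Step 3 is familiar from proofs of Thom's condition; see [9].

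*Proof (of Theorem 2)* Let $\bar u=0$ and $F(0)=0$. Note that $F\not\equiv0$, since $0$ is critical. The function $F$ is locally constant on the analytic set $S$. Hence we can restrict everything to a connected open neighborhood $U$ of $0$ in which $F$ vanishes on $S$ and $Z$ is a connected closed submanifold. In case (b), $Z=\{0\}$.

*Step 1: the space of perturbed solutions.* The set
$$X^*=\{(u,d,t)\in U\times\mathbb C^p\times\mathbb C\mid \Phi(u)=td,\ t\ne0\}$$
is a connected manifold of dimension $p+1$, parametrized by $(u,t)$. Its closure $X$ is an irreducible analytic set. Let $\pi:Y\to X$ be the normalization. This mapping is proper, has finite fibers, and is biholomorphic over $X^*$. We regard $u$, $d$, $t$ and $F=F(u)$ as holomorphic mappings on $Y$.

The set $D=\{t=0\}\subset Y$ is a locally finite union of irreducible components $E$, each of dimension $p$. Near every point of $E$ outside a nowhere dense analytic subset, $Y$ has coordinates $(s,y)\in\mathbb C\times\mathbb C^p$ in which

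$$t=s^m,\qquad F=s^kG(s,y),\qquad G(0,y)\ne0. \tag{4}$$

We call such points *generic*. The orders $m$ and $k$ depend only on $E$, and both are positive because $t$ and $F$ vanish on $D$. By (2),

$$\frac{\partial F}{\partial s}=s^m\Big\langle d,\frac{\partial u}{\partial s}\Big\rangle,\qquad \frac{\partial F}{\partial y_i}=s^m\Big\langle d,\frac{\partial u}{\partial y_i}\Big\rangle. \tag{5}$$

The first equality implies $k>m$. The second then gives

$$\Big\langle d,\frac{\partial u}{\partial y_i}\Big\rangle=0\quad\text{for } s=0,\quad i=1,\dots,p. \tag{6}$$

*Step 2: the components lying over $Z$.* Call a component $E$ *special* if $2k\le3m$. We claim that $Z$ is the union of the sets $u(E)$ over all special $E$.

Let $E$ be special. In the coordinates (4), $\|\Phi(u)\|=O(|s|^m)$, while $|F|$ has exact order $|s|^k$ with $k<2m$. By Lemma 1, the solution $u(0,y)$ is critical. The set $Z$ is closed by Theorem 1(a), so $u(E)\subset Z$.

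Conversely, let $\hat u\in Z$. Take $u^j$ from Lemma 1 and put $t_j=\|\Phi(u^j)\|$. The points $(u^j,\Phi(u^j)/t_j,t_j)$ lie in a compact subset of $X$. Their preimages in $Y$ thus have an accumulation point $z\in D$ with $u(z)=\hat u$.

Suppose that no component through $z$ is special. Then, near $z$, the function $F^2/t^3$ extends holomorphically to the generic points of $D$ and vanishes there. By normality it extends to a neighborhood of $z$, and by continuity it vanishes at $z$. This contradicts $|F(u^j)|^2/t_j^3\ge c$, and proves the claim.

*Step 3: proof of (a).* There are countably many special components. If the mapping $u:E\to Z$ has generic rank less than $\dim Z$, its image has measure zero in $Z$. By Step 2, therefore, some special $E$ has generic rank $\dim Z$. We fix this $E$.

By (6) and continuity, $\pi(E)\subset\mathscr N\times\{0\}$, where
$$\mathscr N=\{(u,d)\mid u\in Z,\ \langle d,v\rangle=0\ \ \forall v\in T_Z(u)\}.$$
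The set $\mathscr N$ is a connected manifold of dimension $p$. Since $\pi$ is finite, $\pi(E)$ is an analytic set of the same dimension. Hence $\pi(E)=\mathscr N\times\{0\}$.

For $d$ as in (a), choose $z\in E$ with $\pi(z)=(0,d,0)$. The nonconstant holomorphic function $t$ is an open mapping on $Y$. So $z$ is a limit of points with $t>0$, which proves (a).

*Step 4: proof of (b).* Now $u=0$ on $E$, and $d:E\to\mathbb C^p$ is finite and surjective. Outside a proper analytic set $\Delta\subset\mathbb C^p$, every $\bar d$ is the image of a generic point of $E$ at which $d|_E$ is locally biholomorphic. Near that point we can take $y=d$ in (4). This gives a mapping $u(s,d)$ with $\Phi(u(s,d))=s^md$ and $u(0,d)=0$.

To determine its order in $s$, put $V=s^m\langle d,u\rangle-F$. Then $V=O(|s|^{m+1})$, and (5) yields
$$\nabla_dV=s^mu,\qquad s\frac{\partial V}{\partial s}=m(V+F)=m\langle d,\nabla_dV\rangle .$$
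Comparing powers of $s$, we obtain $V=s^kV_k(d)+O(|s|^{k+1})$, where
$$V_k(d)=\frac{m}{k-m}G(0,d)\ne0,\qquad m\langle d,\nabla V_k(d)\rangle=kV_k(d).$$
Thus (3) holds with $e=k-m$ and $a=\nabla V_k\neq0$. Since $E$ is special, $1\le e\le m/2$, and so $m\ge2$.

The $m$ solutions are distinct because $\pi$ is injective over $X^*$. They are nonsingular because differentiation of (3) gives $\Phi'(u)\,\partial u/\partial d=s^mI$.

Finally, if $u(s,d)$ has the required properties at $\bar d$, then $u(\theta s,\theta^{-m}d)$ has them at $\theta^m\bar d$, for every $\theta\neq0$. So the exceptional vectors $\bar d$ form a complex cone contained in $\Delta$. Take a nonzero holomorphic function that vanishes on $\Delta$ near $0$. Each of its homogeneous parts vanishes on that cone, and any nonzero part can serve as $g$. Wide stability follows by taking for $K$ the cone generated by a small neighborhood of $\bar d$. □

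For polynomial systems, a single generic homotopy therefore reaches all isolated critical solutions.

**Corollary 1** *Let $F$ be a polynomial on $\mathbb C^p$ whose partial derivatives have degrees at most $\delta_1,\dots,\delta_p\ge1$. Then there are at most $\delta_1\cdots\delta_p/2$ isolated critical solutions. For almost every $d$, each of them is the limit, as $t\to0$, of at least two nonsingular solutions of $\nabla F(u)=td$.*

*Proof* For any finite collection of isolated critical solutions, choose $d$ outside the zero sets of the corresponding polynomials $g$. Apply Theorem 2(b), and then Bézout's bound to the nonsingular solutions of $\nabla F(u)=td$. □

The proof of Theorem 2 also gives a route back to real solutions.

**Corollary 2** *In the setting of Theorem 2(b), assume that $\operatorname{dist}(u,S)=O(\|\Phi(u)\|^{1/2})$ as $u\to\bar u$ in $\mathbb C^p$. Then $\Phi$ is 2-regular at $\bar u$ in some direction in $\ker\Phi'(\bar u)$. If $\bar u$ is real and $F$ is real on $\mathbb R^p$, this direction can be chosen real, so that $\bar u$ is widely stable for the real equation as well.*

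*Proof* Let $\bar u=0$ and $F(0)=0$, and let $\hat u$ be a point of $S$ nearest to $u$. The trapezoidal rule gives
$$F(u)=\tfrac12\langle\Phi(u),u-\hat u\rangle+O(\|u-\hat u\|^3)=O(\|\Phi(u)\|^{3/2}).$$
Hence $2k\ge3m$ for the component used in Step 4, and so $m=2e$. Expanding (3) in $s$, we obtain
$$\Phi'(0)a(d)=0,\qquad \tfrac12\Pi\Phi''(0)[a(d),a(d)]=\Pi d .$$
Differentiation in $d$ shows that $\Pi\Phi''(0)[a(d)]$ maps $\ker\Phi'(0)$ onto $\operatorname{im}\Pi$.

For real data, $\det(\Phi'(0)+\Pi\Phi''(0)[v])$ is thus a nonzero polynomial on the complexification of the real null space. It cannot vanish on all of the real null space, and Theorem 1(c) applies. □

## 3 Real gradient systems and 2-regularity

The perturbed solutions given by Theorem 2 need not be real. Nor is it enough, in Corollary 2, to assume the error bound at real points only.

*Example 2* Let $F(u)=u_2(u_1^2-u_2^2/3-u_3^4)$ on $\mathbb R^3$. Then
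$$\Phi(u)=(2u_1u_2,\ u_1^2-u_2^2-u_3^4,\ -4u_2u_3^3),$$
and $S$ consists of the two parabolas $u_2=0$, $u_1=\pm u_3^2$. Over either field, the Jacobian has rank two at the nonzero solutions, and $Z=\{0\}$.

For real $u$, put $z=u_1+\mathrm{i}u_2$. Then $\Phi_2+\mathrm{i}\Phi_1=(z-u_3^2)(z+u_3^2)$. If $\delta$ is the smaller of the moduli of these two factors, then
$$\|\Phi(u)\|\ge\delta\max\{\delta,u_3^2\},\qquad \operatorname{dist}(u,S)\le\delta,\qquad |u_2|\le\delta .$$
So $\operatorname{dist}(u,S)\le\|\Phi(u)\|^{1/2}$. On the other hand, $|\Phi_3(u)|\le4|u_3|\,\|\Phi(u)\|$, and hence $0$ is not widely stable over $\mathbb R$. □

A different weakening of the Lipschitzian error bound does suffice:

$$\|u-\bar u\|\operatorname{dist}(u,S)=O(\|\Phi(u)\|)\quad\text{as }u\to\bar u. \tag{7}$$

This condition makes all other nearby solutions noncritical. It holds, for instance, for $F=u_1^2u_2$ and $F=u_1u_2u_3$ at the origin. Estimates of this type are known as consequences of 2-regularity assumptions [3]. For gradients, there is an implication in the opposite direction.

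**Theorem 3** *Let $F:\mathbb R^p\to\mathbb R$ be three times continuously differentiable near $\bar u$. Let $\bar u$ be a critical solution for $\Phi=\nabla F$, and assume (7). Then $\Phi$ is 2-regular at $\bar u$ in almost every direction $v\in\ker\Phi'(\bar u)$. In particular, $\bar u$ is widely stable.*

The gradient structure is essential here. In Example 1 we have $\operatorname{dist}(u,S)\le|u_1|+\min\{|u_2|,|u_3|\}$, so (7) holds, yet the conclusion fails.

We need two algebraic facts. The first is a standard property of spaces of matrices of bounded rank. The second is the cubic case of the Gordan–Noether identity [7]; see also [6].

**Lemma 2** *Let $A_0$ and $A_1$ be real symmetric operators such that $\operatorname{rank}(A_0+\tau A_1)\le\operatorname{rank}A_0$ for all small $\tau$. Then $\langle A_1\xi,\xi\rangle=0$ for all $\xi\in\ker A_0$.*

*Proof* Let $\|\xi\|=1$. The compression of $A_0+\tau A_1$ to $\operatorname{im}A_0\oplus\mathbb R\xi$ is singular. Its determinant equals $\tau\langle A_1\xi,\xi\rangle\det(A_0|_{\operatorname{im}A_0})+O(\tau^2)$. □

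**Lemma 3** *Let $C$ be a cubic form on a Euclidean space, with $\det C''(\cdot)\equiv0$. Then for every $v$ in an open dense set there exists $\psi\ne0$ such that $C''(v)\psi=0$ and $\nabla C(\psi)=0$. Consequently,*

$$\nabla C(v+\tau\psi)=\nabla C(v),\qquad C(v+\tau\psi)=C(v)\qquad\forall\,\tau\in\mathbb R. \tag{8}$$

*Proof* Take $v$ at which $C''(v)$ has maximal rank, and any $\psi\in\ker C''(v)\setminus\{0\}$. For every $a$ we have $C''(v+\tau a)=C''(v)+\tau C''(a)$. Lemma 2 then gives
$$0=\langle C''(a)\psi,\psi\rangle=2\langle\nabla C(\psi),a\rangle .$$
The first equality in (8) follows by expanding the quadratic mapping $\nabla C$. The second follows from Euler's identity, since $2\langle\nabla C(v),\psi\rangle=\langle C''(v)\psi,v\rangle=0$. □

*Proof (of Theorem 3)* Let $\bar u=0$ and $N=\ker\Phi'(0)$. By the symmetry of $\Phi'(0)$, the operator $\Pi$ is the orthogonal projector onto $N$. Define

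$$C(v)=\tfrac16F'''(0)[v,v,v],\qquad v\in N. \tag{9}$$

Then $\Phi$ is 2-regular in a direction $v\in N$ exactly when $\det C''(v)\ne0$. It suffices to show that this polynomial is not identically zero.

By the implicit function theorem, the solutions of $(I-\Pi)\Phi(u)=0$ near $0$ are the points $v+z(v)$, $v\in N$. Here $z:N\to N^\perp$ is twice continuously differentiable, with $z(0)=0$ and $z'(0)=0$. The mapping $\varphi(v)=\Phi(v+z(v))$ takes values in $N$, is twice continuously differentiable, and satisfies
$$\varphi(v)=\nabla C(v)+o(\|v\|^2).$$
Let $\Sigma$ be its zero set. Since $\Pi$ is nonexpansive, (7) yields $\ell>0$ such that

$$\|v\|\operatorname{dist}(v,\Sigma)\le\ell\|\varphi(v)\|\quad\text{for all small }v\in N. \tag{10}$$

We first check that $C\not\equiv0$. Otherwise $\varphi'(v)=o(\|v\|)$, and the mean value theorem gives $\|\varphi(v)\|\le o(\|v\|)\operatorname{dist}(v,\Sigma)$. By (10), $\Sigma$ then contains a neighborhood of $0$ in $N$. Thus $S$ is locally a manifold with tangent space $N$ at $0$, which contradicts criticality.

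Next, apply (10) to $\tau v$, divide by $\tau^2$, and let $\tau\to0+$. The points of $\Sigma$ nearest to $\tau v$, divided by $\tau$, stay bounded, and their accumulation points are zeros of $\nabla C$. Hence for every $v\in N$ there exists $\hat v\in N$ such that

$$\nabla C(\hat v)=0,\qquad \|v\|\,\|v-\hat v\|\le\ell\|\nabla C(v)\|. \tag{11}$$

Suppose now that $\det C''\equiv0$. Take $v$ and $\psi$ from Lemma 3 with $C(v)\ne0$. Put $v_\tau=v+\tau\psi$, and let $\hat v_\tau$ correspond to $v_\tau$ by (11). As $\tau\to\infty$, we have $\|v_\tau\|\to\infty$, while $\nabla C(v_\tau)$ is constant. Therefore $v_\tau-\hat v_\tau\to0$.

Every cubic form satisfies
$$C(a)-C(b)=\tfrac12\langle\nabla C(a)+\nabla C(b),a-b\rangle-\tfrac12C(a-b).$$
Since $C(\hat v_\tau)=0$ by Euler's identity, (8) gives
$$C(v)=C(v_\tau)=\tfrac12\langle\nabla C(v),v_\tau-\hat v_\tau\rangle-\tfrac12C(v_\tau-\hat v_\tau)\to0,$$
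a contradiction. Wide stability follows from Theorem 1(c). □

*Remark 1* The results of [11] on attraction of Newton-type methods are also based on 2-regularity in a null direction. For gradient systems satisfying (7) at a critical solution, that hypothesis needs no separate verification. □

## 4 Critical Lagrange multipliers at local minimizers

We now turn to the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{12}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, $u=(x,\lambda)$ and $\Phi=\nabla L$. For $w=(\chi,y)$, the equation $\Phi(u)=w$ is the canonically perturbed Lagrange system.

Let $\bar x$ be a stationary point, and put $H=\ker h'(\bar x)$. A Lagrange multiplier $\bar\lambda$ is *critical* [10] if the quadratic form of $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)$ is degenerate on $H$. It is an *isolated critical multiplier* if no other multiplier near it is critical. We call $\bar\lambda$ *widely stable* if $(\bar x,\bar\lambda)$ is.

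Theorems 2 and 3 apply with $F=L$. At a minimizer, one can dispense with both complex solutions and error bounds. We use the Fritz John form of the second-order necessary condition: there exists $(\mu_0,\mu)\in(\mathbb R_+\times\mathbb R^l)\setminus\{0\}$ such that

$$\mu_0f'(\bar x)+(h'(\bar x))^{\mathrm T}\mu=0,\qquad \mu_0f''(\bar x)[\xi,\xi]+\langle\mu,h''(\bar x)[\xi,\xi]\rangle\ge0\quad\forall\,\xi\in H. \tag{13}$$

No relation between $\mu$ and the multiplier under study is required.

**Theorem 4** *Let $f$ and $h$ be three times continuously differentiable near a stationary point $\bar x$ of (12). Assume that $\bar x$ is a strict local minimizer, that $\operatorname{rank}h'(\bar x)<l$, and that (13) holds. Then every isolated critical multiplier associated with $\bar x$ is widely stable.*

Fix a multiplier $\bar\lambda$. After translating $x$ and replacing $f$ by $L(\cdot,\bar\lambda)-f(\bar x)$, we may assume that
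$$\bar x=0,\qquad \bar\lambda=0,\qquad f(0)=0,\qquad f'(0)=0 .$$
This preserves all the hypotheses. The multiplier set becomes the subspace $M=\ker(h'(0))^{\mathrm T}\neq\{0\}$. Let $P$ be the orthogonal projector onto $M$, and put $b[\xi,\zeta]=Ph''(0)[\xi,\zeta]$.

Let $A$ and $B(\eta)$, $\eta\in M$, be the symmetric operators on $H$ associated with the forms $f''(0)$ and $\langle\eta,b[\cdot,\cdot]\rangle$. Then $\eta$ is critical exactly when $A+B(\eta)$ is singular. Condition (13) says that $\mu_0A+B(\mu)\succeq0$, with $\mu\in M$. Put $Q=\ker A$, and let $B_Q(\eta)$ be the compression of $B(\eta)$ to $Q$.

If $0$ is an isolated critical multiplier, then $Q\ne\{0\}$ and

$$B(\eta)\xi\ne0\qquad\forall\,\eta\in M\setminus\{0\},\ \ \forall\,\xi\in Q\setminus\{0\}, \tag{14}$$

since otherwise all multiples of $\eta$ would be critical. Equivalently, $b[\xi,H]=M$ for all $\xi\in Q\setminus\{0\}$.

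**Lemma 4** *Let $0$ be an isolated critical multiplier, and assume (13). Then one of the following holds:*

*(i) $B_Q(\eta)$ is nonsingular for every $\eta\in M\setminus\{0\}$;*

*(ii) $A\succeq0$, and $b[\xi,\xi]=0$ for some $\xi\in Q\setminus\{0\}$.*

*Proof* Let $R$ be the orthogonal complement of $Q$ in $H$, and use subscripts for the corresponding blocks. For fixed $\eta$ and small $\tau>0$, the Schur complement of the $R$-block in $A+\tau B(\eta)$, divided by $\tau$, equals
$$B_Q(\eta)-\tau B_{QR}(\eta)\big(A_R+\tau B_R(\eta)\big)^{-1}B_{RQ}(\eta).$$
The subtracted term tends to zero, and it is positive semidefinite if $A\succeq0$. Hence

$$n_+(A+\tau B(\eta))=n_+(A)+n_+(B_Q(\eta))\quad\text{for small }\tau>0, \tag{15}$$

provided that either $B_Q(\eta)$ is nonsingular or $A\succeq0$. If $\dim M\ge2$, a small punctured ball in $M$ is connected and contains no critical multipliers. In that case the left-hand side of (15) does not depend on $\eta\ne0$.

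Suppose that $\mu\ne0$. For $\xi\in Q\setminus\{0\}$, we have $(\mu_0A+B(\mu))\xi\ne0$ by (14). Since this operator is positive semidefinite, $B_Q(\mu)$ is positive definite. Applying (15) to $\mu$ and $-\mu$ shows that $\dim M=1$. Thus (i) holds.

Suppose that $\mu=0$, so that $A\succeq0$. If (i) fails, there exist $\eta^*\ne0$ and $\xi\in Q\setminus\{0\}$ with $B_Q(\eta^*)\xi=0$. When $\dim M=1$, this already gives $b[\xi,\xi]=0$. When $\dim M\ge2$, (15) shows that
$$\operatorname{rank}B_Q(\eta)=n_+(B_Q(\eta))+n_+(B_Q(-\eta))$$
is constant on $M\setminus\{0\}$. By Lemma 2, $\langle B_Q(\eta)\xi,\xi\rangle=0$ for all $\eta\in M$, and (ii) holds. □

The next lemma uses the rescaling that underlies the results of [3].

**Lemma 5** *Let $\xi\in H$ satisfy $b[\xi,\xi]=0$ and $b[\xi,H]=M$. If $s>0$ and $\|y\|/s^2$ are small enough, then there exists $x=O(s)$ with $h(x)=y$ whose orthogonal projection $\tilde x$ onto $H$ satisfies*
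$$\tilde x=s\xi+O(s^2+\|y\|/s),\qquad f(x)=\tfrac12\langle A\tilde x,\tilde x\rangle+O(s^3).$$

*Proof* Near $\xi$, the mapping $\zeta\mapsto s^{-1}(I-P)h(s\zeta)+s^{-2}Ph(s\zeta)$ differs by $O(s)$, in the $C^1$ norm, from $\zeta\mapsto h'(0)\zeta+\frac12b[\zeta,\zeta]$. The latter mapping vanishes at $\xi$ and has a surjective derivative there. By the Lyusternik–Graves theorem, the former takes the value $s^{-1}(I-P)y+s^{-2}Py$ at some $\zeta=\xi+O(s+\|y\|/s^2)$.

Put $x=s\zeta$. Then $h(x)=y$. Moreover, $h'(0)x=O(s^2)$, so $x-\tilde x=O(s^2)$. Taylor's formula completes the proof. □

*Proof (of Theorem 4)* We consider the two cases of Lemma 4.

*Case (i).* We show that $\Phi$ is 2-regular in some null direction, so that Theorem 1(c) applies. There is a linear operator $\Lambda:Q\to\mathbb R^l$ such that
$$\ker\Phi'(0)=\{(\xi,\Lambda\xi+\eta)\mid\xi\in Q,\ \eta\in M\}.$$
In the coordinates $(\xi,\eta)$, the cubic form (9) for $F=L$ is
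$$C(\xi,\eta)=C_0(\xi)+C_1(\xi,\eta),\qquad C_1(\xi,\eta)=\tfrac12\langle B_Q(\eta)\xi,\xi\rangle,$$
where $C_0$ is a cubic form on $Q$.

Suppose that $\det C''\equiv0$. Since $\tau^{-1}C(\xi,\tau\eta)\to C_1(\xi,\eta)$ as $\tau\to\infty$, also $\det C_1''\equiv0$. Apply Lemma 3 to $C_1$ at a point with $\xi\ne0$ and $\eta\ne0$. We obtain $(\xi',\eta')\ne0$ such that
$$B_Q(\eta')\xi'=0,\qquad B_Q(\eta)\xi'+B_Q(\eta')\xi=0 .$$
By (i), the first equality forces one of $\xi'$ and $\eta'$ to vanish. The second then forces the other to vanish, a contradiction.

*Case (ii).* Fix $\kappa>1$ and put
$$K=\{w=(\chi,y)\mid\|w\|<\kappa\|Py\|\}.$$
Let $w^j=(\chi^j,y^j)\in K$ tend to $0$, and let $t_j=\|w^j\|$. It suffices to find, along a subsequence, solutions of $\Phi(u)=w^j$ that tend to $0$.

Choose $\varepsilon>0$ such that $f(x)>0$ for all feasible $x$ with $0<\|x\|\le\varepsilon$. Consider the problems

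$$\text{minimize } f(x)-\langle\chi^j,x\rangle\quad\text{subject to } h(x)=y^j,\ \ \|x\|\le\varepsilon. \tag{16}$$

By (ii) and (14), Lemma 5 applies to some $\xi\in Q\setminus\{0\}$, with $y=y^j$ and $s=t_j^{2/5}$. Since $A\xi=0$, it gives a feasible point of (16) at which the objective function is
$$O(s^3+t_j^2/s^2+t_js)=O(t_j^{6/5}).$$
Hence, for large $j$, problem (16) has a solution $x^j$, and its optimal value is at most $O(t_j^{6/5})$. Any accumulation point of $\{x^j\}$ is feasible for (12) and has $f\le0$. Therefore $x^j\to0$, and $f(x^j)\le o(t_j)$.

Since $w^j\in K$ and $Ph'(0)=0$, we have

$$0<t_j<\kappa\|Ph(x^j)\|=O(\|x^j\|^2). \tag{17}$$

Passing to a subsequence, let $x^j/\|x^j\|\to\zeta$. By (17), $h(x^j)=O(\|x^j\|^2)$ and $f(x^j)\le o(\|x^j\|^2)$. Thus $\zeta\in H$ and $\langle A\zeta,\zeta\rangle\le0$. As $A\succeq0$, we conclude that $\zeta\in Q$.

The Fritz John rule for (16) gives unit vectors $(\alpha_j,\lambda^j)$ such that
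$$\alpha_j\big(f'(x^j)-\chi^j\big)+(h'(x^j))^{\mathrm T}\lambda^j=0 .$$
We may assume that $(\alpha_j,\lambda^j)\to(\alpha,\lambda)$, and then $\lambda\in M$. Project the last equality onto $H$, which annihilates $(h'(0))^{\mathrm T}\lambda^j$, and divide by $\|x^j\|$. By (17), the limit is
$$\alpha A\zeta+B(\lambda)\zeta=0 .$$
Since $A\zeta=0$, (14) gives $\lambda=0$, and hence $|\alpha|=1$. Therefore the points $(x^j,\lambda^j/\alpha_j)$ solve $\Phi(u)=w^j$ and tend to $0$. □

For constraints of corank one, we obtain an exact characterization.

**Corollary 3** *Let $f$ and $h$ be three times continuously differentiable near a stationary point $\bar x$ that is a strict local minimizer of (12). Assume that $\operatorname{rank}h'(\bar x)=l-1$ and that at least one multiplier is noncritical. Then a multiplier is widely stable if and only if it is critical.*

*Proof* A noncritical multiplier gives a noncritical solution [12, Proposition 2]. This solution is singular because $\operatorname{rank}h'(\bar x)<l$. By Theorem 1(b), it is not widely stable.

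For the converse, use the notation above, let $\eta$ span $M$, and put $B=B(\eta)$. The polynomial $\det(A+\tau B)$ is not identically zero, so all critical multipliers are isolated. It remains to verify (13). If $B$ is semidefinite, take $\mu_0=0$ and $\mu=\pm\eta$.

Let $B$ be indefinite. If $\langle B\xi,\xi\rangle=0$ and $B\xi\ne0$, then Lemma 5 with $y=0$ and local optimality give $\langle A\xi,\xi\rangle\ge0$. Such vectors $\xi$ are dense in the cone $\{\xi\mid\langle B\xi,\xi\rangle=0\}$, so the form of $A$ is nonnegative on this cone. Finsler's lemma (see [17]) states that, for indefinite $B$, this implies $A+\tau B\succeq0$ for some $\tau$. □

Corollary 3 places no restriction on the order of criticality $\dim Q$. Theorem 4 also reaches multipliers for which 2-regularity is ruled out by [12, Proposition 4].

*Example 3* Let $x=(x_1,z)\in\mathbb R\times\mathbb R^l$, $f(x)=x_1^4+\|z\|^2$ and $h(x)=x_1z$. The origin is a strict minimizer, and (13) holds with $(\mu_0,\mu)=(1,0)$. The only critical multiplier is $\bar\lambda=0$.

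Here $h'(0)=0$, and $Q$ is spanned by a vector $\xi$ with $h''(0)[\xi,\xi]=0$. By [12, Proposition 4], $\Phi$ is not 2-regular in any null direction, whatever the value of $l$. Nevertheless, $\bar\lambda$ is widely stable by Theorem 4. □

The remaining examples show that isolation, minimality and condition (13) cannot be omitted from Theorem 4.

*Example 4* Let $n=l=1$, $f(x)=x^4$ and $h(x)=x^3$. The origin is a strict minimizer, (13) holds, and all multipliers are critical. Near $(0,\bar\lambda)$ with $\bar\lambda\ne0$, the equations $4x^3+3\lambda x^2=\chi$ and $x^3=y$ imply $y=o(|\chi|)$. So these multipliers are not widely stable. □

*Example 5* Let $x=(x_1,z)\in\mathbb R\times\mathbb R^2$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. For $\sigma=\pm1$, put
$$f(x)=\sigma\big(|x_1|^{7/2}-\tfrac12\|z\|^2\big),\qquad h(x)=x_1z+\|z\|^2Jz .$$
Both functions are three times continuously differentiable, and the feasible set is $\{z=0\}$. At $\bar x=0$, the Hessian of the Lagrangian is
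$$\begin{pmatrix}0&\lambda^{\mathrm T}\\ \lambda&-\sigma I\end{pmatrix},$$
so $\bar\lambda=0$ is the only critical multiplier. For $\sigma=1$, the origin is a strict minimizer, but (13) fails. For $\sigma=-1$, condition (13) holds, but the origin is not a minimizer.

In neither case is $\bar\lambda$ widely stable. By changing the signs of $\lambda$ and $\chi$, it suffices to consider $\sigma=1$. Let $\Phi(x,\lambda)=(\chi,y)$, with $(x,\lambda)\to0$. The equation for $\partial L/\partial z$ gives
$$z=x_1\lambda+o(|x_1|\|\lambda\|)+O(\|\chi\|).$$
Substituting this into $\frac72|x_1|^{5/2}\operatorname{sgn}x_1+\langle\lambda,z\rangle=\chi_1$, we obtain
$$|x_1|^{5/2}+|x_1|\|\lambda\|^2=O(\|\chi\|).$$
Taking the geometric mean of the two terms gives $|x_1|^{7/4}\|\lambda\|=O(\|\chi\|)$. Therefore
$$\|y\|\le|x_1|\|z\|+\|z\|^3=O(x_1^2\|\lambda\|)+o(\|\chi\|)=o(\|\chi\|),$$
which cannot hold on an open cone of perturbations. □

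Example 5 relies on finite smoothness. We do not know whether (13) can be dropped from Theorem 4 for real analytic data, or whether strictness of the minimizer can be relaxed.

## References

1. Arutyunov, A.V., Izmailov, A.F.: Abnormal equality-constrained optimization problems: sensitivity theory. Math. Program. **100**, 485–515 (2004)
2. Arutyunov, A.V., Izmailov, A.F.: Stability of possibly nonisolated solutions of constrained equations, with applications to complementarity and equilibrium problems. Set-Valued Var. Anal. **26**, 327–352 (2018)
3. Avakov, E.R.: Theorems on estimates in the neighborhood of a singular point of a mapping. Math. Notes **47**, 425–432 (1990)
4. Feehan, P.M.N.: On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. arXiv:1803.11319
5. Fischer, A., Izmailov, A.F., Jelitte, M.: Stability of singular solutions of nonlinear equations with restricted smoothness assumptions. J. Optim. Theory Appl. **196**, 1008–1035 (2023)
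6. Gondim, R., Russo, F.: On cubic hypersurfaces with vanishing hessian. arXiv:1312.1618
7. Gordan, P., Noether, M.: Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. Math. Ann. **10**, 547–568 (1876)
8. Grauert, H., Remmert, R.: Coherent Analytic Sheaves. Springer, Berlin (1984)
9. Henry, J.-P., Merle, M., Sabbah, C.: Sur la condition de Thom stricte pour un morphisme analytique complexe. Ann. Sci. École Norm. Sup. **17**, 227–268 (1984)
10. Izmailov, A.F.: On the analytical and numerical stability of critical Lagrange multipliers. Comput. Math. Math. Phys. **45**, 930–946 (2005)
11. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
12. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. Math. Program. **168**, 475–507 (2018)
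13. Lê, D.T., Massey, D.B.: Hypersurface singularities and Milnor equisingularity. arXiv:math/0504380
14. Lejeune-Jalabert, M., Teissier, B.: Clôture intégrale des idéaux et équisingularité. Ann. Fac. Sci. Toulouse Math. **17**, 781–859 (2008)
15. Maxim, L.G., Rodriguez, J.I., Wang, B.: A Morse theoretic approach to non-isolated singularities and applications to optimization. arXiv:2002.00406
16. Maxim, L., Tibăr, M.: Euclidean distance degree and limit points in a Morsification. arXiv:2210.06022
17. Moré, J.J.: Generalizations of the trust region problem. Optim. Methods Softw. **2**, 189–209 (1993)
18. Teissier, B.: Variétés polaires I. Invariants polaires des singularités d'hypersurfaces. Invent. Math. **40**, 267–292 (1977)
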